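\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[authoryear]{natbib}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{On Exact Posterior Sampling under Differential Privacy\\ without a Trusted Curator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ records divided among $N$ data owners who want to sample from their joint posterior distribution while every message they send is differentially private. Private Markov chain Monte Carlo methods for this task are exact only in the limit of an infinite run, and hence of an infinite privacy budget. We show that a finite budget suffices. For smooth models of fixed dimension and regular data, one message from each owner yields $k$ independent draws from the noise-free posterior, with no error, under $\mu$-Gaussian differential privacy with $\mu^{2} = \mathcal{O}(Nk/n)$. In particular, an exact draw is available in the local model, $N = n$, at a privacy cost independent of $n$. If privacy must also hold when other participants deviate from the protocol, total variation error $\gamma \geq 0$ costs $\mu^{2} = \mathcal{O}(N[k + \min\{N, \log(1/\gamma)\}]/n)$. Both rates are optimal among all interactive protocols whenever they are bounded, already for a Bernoulli model. Under the stronger requirement, exact sampling from that model at bounded cost is possible if and only if $N = \mathcal{O}(\sqrt{n})$.
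\end{abstract}

\section{Introduction} \label{sec:intro}

Data that bear on a common parameter are often held by several owners, none of whom may show its records to the others. If there is no curator whom they all trust, then it is not enough for the final answer to protect the records. Everything the owners say on the way to that answer must protect them too.

We measure this protection by \emph{differential privacy} \citep{Dwork06}, in the Gaussian form of \citet{Dong22}. Two data sets are \emph{neighbours} if they differ in one record.

\begin{defn}
\emph{\textbf{Differential privacy:}} A randomised algorithm $\mathcal{A}$ is $(\epsilon, \delta)$-differentially private (DP) if
\[
P(\mathcal{A}(y) \in D) \leq e^{\epsilon} P(\mathcal{A}(y') \in D) + \delta
\]
for all neighbours $y, y'$ and all measurable $D$. It is $\epsilon$-DP if this holds with $\delta = 0$. It is $\mu$-Gaussian differentially private ($\mu$-GDP) if, for every $\epsilon \geq 0$, this holds with $\delta = \E (1 - e^{\epsilon - Y})_{+}$, where $Y \sim \mathcal{N}(\mu^{2}/2, \mu^{2})$.
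\end{defn}

Thus one number $\mu$ gives $(\epsilon, \delta)$-DP for all $\delta \in (0,1)$ at once, with $\epsilon = \mu^{2}/2 + \mu \sqrt{2 \log (1/\delta)}$. A GDP algorithm cannot give up its privacy on an event of small probability.

\subsection{Exactness of private Monte Carlo methods} \label{sec:exactness}

A trusted curator can release draws from the posterior $\pi$ without adding any noise \citep{Wang15}. If the log-likelihood of a record is Lipschitz and $\pi$ is strongly log-concave with curvature of order $n$, then $k$ draws cost $\mu^{2} = \mathcal{O}(k/n)$ \citep{Gopi22}. Perfect samplers that a curator can run are studied by \citet{Seeman21} and \citet{Awan23}.

\citet{Yildirim16} observed that the target $\pi$ can be kept without a curator. In his data sharing scheme, each owner publishes its part of a Metropolis--Hastings log-acceptance ratio in Gaussian noise, and the penalty correction of \citet{Ceperley99} leaves $\pi$ invariant. Private Markov chain Monte Carlo (MCMC) has since been developed by \citet{Yildirim19}, \citet{Heikkila19}, \citet{Raisa21}, \citet{Zhang23} and \citet{Bertazzi25}, and \citet{Bierkens22} give a federated sampler with invariant distribution $\pi$ and private messages.

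When these chains are called exact, the word refers to their invariant distribution. A finite run gives dependent draws from some other distribution, and the privacy bound for the messages diverges with the length of the run. This leaves two questions. Can owners who distrust each other obtain even one draw from $\pi$ itself on a finite privacy budget? If so, how does the smallest budget depend on the number of owners?

\subsection{Contribution} \label{sec:contribution}

We answer both questions for smooth models of fixed dimension. Consider $k$ independent draws from $\pi$, with joint total variation error at most $\gamma$, where $\gamma = 0$ is allowed.
\begin{itemize}
\item Against an adversary who sees all messages but follows the protocol, as in \citet{Yildirim16}, the optimal cost is $\mu^{2} \asymp Nk/n$. Exact draws cost no more, up to a constant, than draws with a small fixed error.
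\item Against an adversary who may also deviate from the protocol, the optimal cost is
\[
\mu^{2} \asymp \frac{N}{n} \left( k + \min \{ N, \log (1/\gamma) \} \right).
\]
Accuracy now has a price, but the price stops growing at $\gamma = e^{-N}$.
\item Both rates are attained with one message per owner, and no amount of interaction improves them.
\end{itemize}
Here optimality refers to the range in which the rates are bounded, and to the models specified in Section \ref{sec:lower}. To our knowledge, no earlier protocol for a general class of models gives exact posterior draws while its messages satisfy $\mu$-GDP for a finite $\mu$.

Several lines of work are close to ours. \citet{Foulds16} also perturb the sufficient statistic only once, but their draws are biased at every finite $n$. \citet{Ju22} target the posterior given the \emph{privatised} data, which differs from $\pi$. Monte Carlo fusion \citep{Dai19} samples exactly from a product of local posteriors, without a differential privacy guarantee. \citet{Lou24} use signed kernels and rejection sampling to transform one statistical model approximately into another, and \citet{Hillebrand26} transform discrete Laplace noise exactly into other additive noises.

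We borrow the following ideas. Our first step rests on the Gaussian identity behind the penalty method. The operator $1 - b^{2} \partial^{2}$ that removes Laplace noise is classical, and is used for privacy by \citet{Calmon25} and, in several variables, by \citet{Du26}. Evaluating an analytic function at a complex argument to remove bias appears in \citet{Stefanski89}. Estimating a series from one random term is as in \citet{Rhee15}. The sources for the lower bounds are given in Section \ref{sec:lower}. What we believe to be new is the acceptance rule of Section \ref{sec:oneshot}, the way its rejections are eliminated at bounded privacy cost, and the link between that cost and complex zeros of the normalising constant.

\subsection{Outline}

Section \ref{sec:oneshot} introduces a penalty algorithm that reads the data once, and establishes its statistical properties. Section \ref{sec:privacy} turns it into exact private protocols (Theorem \ref{thm:main}) and proves that they are optimal (Theorem \ref{thm:lower}). Section \ref{sec:conclusion} discusses limitations. Two auxiliary proofs are in the Appendix.

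\section{A one-shot penalty algorithm} \label{sec:oneshot}

Let $\Theta \subset \R^{d}$ be compact and convex with non-empty interior, let $\eta$ be a prior distribution on $\Theta$, and let
\[
\pi(d\theta) \propto \eta(d\theta) \prod_{t=1}^{n} p(y_{t} | \theta).
\]
We write $|\cdot|$ for Euclidean and $\ell^{2}$ norms, and $\ip{x}{z} = \sum_{l} x_{l} z_{l}$ without complex conjugation. The norm $\| g \|_{C^{2}}$ is the largest of the suprema over $\Theta$ of $|g|$, $|\nabla g|$ and $\| \nabla^{2} g \|_{\mathrm{op}}$.

\begin{asmp} \label{asmp:smooth}
There is a finite or countable expansion $\log p(y|\theta) = \log h_{0}(y) + \sum_{l} S_{l}(y) \varphi_{l}(\theta)$, and there are numbers $\Delta_{l} > 0$, such that
\[
\sum_{l} \| \varphi_{l} \|_{C^{2}} \leq 1, \qquad \sup_{y} |S_{l}(y)| \leq \Delta_{l}/2, \qquad \Delta := \Big( \sum_{l} \Delta_{l}^{2/3} \Big)^{3/2} < \infty.
\]
\end{asmp}

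This holds for every sufficiently smooth model, exponential family or not; see Section \ref{sec:assumptions}. Let $s = \sum_{t} S(y_{t}) \in \ell^{2}$. Let $\mathcal{X}$ be the space of real sequences with $\|x\| := \sum_{l} |x_{l}| \| \varphi_{l} \|_{C^{2}} < \infty$, and note that $\|x\| \leq |x|$. For $x \in \mathcal{X}$, define
\[
\pi_{x}(d\theta) \propto e^{\ip{x}{\varphi(\theta)}} \eta(d\theta),
\]
so that $\pi = \pi_{s}$. The next definition asks that the posterior concentrate at the usual rate, and continue to do so when the average log-likelihood is perturbed slightly. Fix $\kappa \in (0, 1]$ and $V > 0$.

\begin{defn} \label{defn:regular}
\emph{\textbf{Regular data:}} A data set is $(\kappa, V)$-regular if $\operatorname{tr} \operatorname{Cov}_{\pi_{x}}(\theta) \leq V/n$ for all $x \in \mathcal{X}$ with $\| x - s \| \leq \kappa n$.
\end{defn}

The algorithm produces a batch $\bth = (\theta_{1}, \ldots, \theta_{B})$ of $B \geq 1$ draws. Throughout the paper,
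\begin{equation} \label{eq:constants}
\beta = \frac{1}{500}, \qquad c = \min \left\{ \frac{\beta}{V}, \frac{\kappa^{2}}{2000} \right\}, \qquad \sigma^{2} = \frac{cn}{B}.
\end{equation}
Put $T = T(\bth) = \varphi(\theta_{1}) + \cdots + \varphi(\theta_{B})$, so that $|T| \leq B$. The density of $\pi_{x}^{\otimes B}$ with respect to $\eta^{\otimes B}$ is
\[
f_{x}(\bth) = e^{\ip{x}{T} - \Psi(x)}, \qquad \Psi(x) = \log \int e^{\ip{x}{T}} d\eta^{\otimes B}.
\]
Let $\xi$ have independent $\mathcal{N}(0, \sigma^{2})$ coordinates. Jensen's inequality with the weights $\| \varphi_{l} \|_{C^{2}}$ gives
\begin{equation} \label{eq:tail}
\E \exp \left( \| \xi \|^{2} / 4\sigma^{2} \right) \leq \sqrt{2},
\end{equation}
and in particular $\xi \in \mathcal{X}$ almost surely.

A draw from the noisy posterior $f_{s + \xi}$ is biased. We remove the bias by thinning it down to the lower envelope
\begin{equation} \label{eq:envelope}
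K_{x}(\bth) = \inf_{g \in \ell^{2}} f_{x+g}(\bth) \, e^{|g|^{2}/2\sigma^{2}}, \qquad m(x) = \int K_{x} \, d\eta^{\otimes B}.
\end{equation}
The infimum may be restricted to a countable dense set, so $K$ is measurable. Taking $g = 0$ shows that $K_{x} \leq f_{x}$. The procedure is given in Algorithm \ref{alg:oneshot}.

\begin{algorithm}
\caption{\textbf{One-shot penalty algorithm}} \label{alg:oneshot}
\KwIn{one noisy statistic $x = s + \xi$}
\KwOut{a batch $\bth$ and a flag $A \in \{0, 1\}$}
Propose $\bth \sim f_{x}$ and accept it with probability $K_{x}(\bth)/f_{x}(\bth)$. \\
Repeat with the same $x$ until a proposal is accepted, and return that proposal. \\
Set $A = 1$ if the first proposal was accepted, and $A = 0$ otherwise.
\end{algorithm}

\subsection{Statistical properties} \label{sec:properties}

For $x \in \ell^{2}$, define
\begin{equation} \label{eq:ar}
a(x) = \E [1 - m(x + \xi)], \qquad r(x, \bth) = \frac{1}{f_{x}(\bth)} \E \left[ K_{x+\xi}(\bth) \frac{1 - m(x+\xi)}{m(x+\xi)} \right].
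\end{equation}
The first result says that, on the event $A = 1$, the noise has no effect on the law of the output.

\begin{prop} \label{prop:exact}
For all $x \in \ell^{2}$ and all $\bth$, we have $\E K_{x+\xi}(\bth) = (1 - a(x)) f_{x}(\bth)$. Consequently, the output of Algorithm \ref{alg:oneshot} has sub-density $(1 - a(s)) f_{s}(\bth)$ on $\{A = 1\}$ and sub-density $r(s, \bth) f_{s}(\bth)$ on $\{A = 0\}$.
\end{prop}

\begin{proof}
Replacing $g$ by $g - \sigma^{2} T$ in \eqref{eq:envelope} gives
\[
K_{x}(\bth) = e^{\ip{x}{T} - \sigma^{2} |T|^{2}/2} \, G(x - \sigma^{2} T), \qquad G(u) = \inf_{g \in \ell^{2}} e^{|g|^{2}/2\sigma^{2} - \Psi(u + g)}.
\]
Here $\sigma^{2} |T|^{2}/2$ is the usual penalty term. By the Cameron--Martin formula,
\[
\E K_{x+\xi}(\bth) = e^{\ip{x}{T}} \, \E \left[ e^{\ip{\xi}{T} - \sigma^{2}|T|^{2}/2} G(x + \xi - \sigma^{2} T) \right] = e^{\ip{x}{T}} \, \E G(x + \xi).
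\]
This is a constant multiple of $f_{x}(\bth)$, and integration over $\bth$ identifies the constant as $\E m(x + \xi)$. Given its input $x$, the algorithm has sub-densities $K_{x}$ and $(1 - m(x)) K_{x}/m(x)$ on the two events, which proves the last claim.
\end{proof}

\begin{lem} \label{lem:accept}
We have $m(x) \geq e^{-2cnB}$ for all $x \in \mathcal{X}$. If the data are $(\kappa, V)$-regular and $\| x - s \| \leq \kappa n/2$, then $m(x) \geq 1 - \beta$.
\end{lem}

\begin{proof}
We have $K_{x}/f_{x} = \exp(-\sup_{g} D(g))$, where
\[
D(g) = \Psi(x + g) - \Psi(x) - \ip{g}{T} - \frac{|g|^{2}}{2\sigma^{2}} \leq 2B|g| - \frac{|g|^{2}}{2\sigma^{2}}.
\]
The right side is at most $2\sigma^{2}B^{2} = 2cnB$, which proves the first claim. It is negative unless $|g| \leq 4cn$, and $4cn \leq \kappa n/2$.

For such $g$, regularity applies along the segment from $x$ to $x + g$. The map $\varphi: \Theta \to \ell^{2}$ is $1$-Lipschitz. Hence on this segment the second derivative of $\Psi$ in direction $g$, which is the variance of $\ip{g}{T}$, is at most $|g|^{2} BV/n \leq |g|^{2}/2\sigma^{2}$. With $\bar{T}$ the mean of $T$ under $f_{x}$, Taylor's theorem gives
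\[
D(g) \leq \ip{g}{\bar{T} - T} - |g|^{2}/4\sigma^{2} \leq \sigma^{2} |T - \bar{T}|^{2}.
\]
Therefore $1 - m(x) \leq \sigma^{2} \E_{f_{x}} |T - \bar{T}|^{2} \leq \sigma^{2} BV/n = cV \leq \beta$.
\end{proof}

One could now request fresh noisy statistics until $A = 1$. The result would be exact, but the number of requests would be unbounded, and a geometric number of Gaussian releases is not $\mu$-GDP for any finite $\mu$. We will instead use a fixed number of releases, and finish with a single choice between two candidates.

\begin{lem} \label{lem:select}
Let $\bth, \bth'$ be independent with density $g$, and let $gw$ be another probability density. Suppose that $\hat{W}, \hat{W}' \in [-1/2, 1/2]$ have conditional means $w(\bth) - 1$ and $w(\bth') - 1$ given $(\bth, \bth')$. Output $\bth$ with probability $(1 + \hat{W} - \hat{W}')/2$, and $\bth'$ otherwise. Then the output has density $gw$.
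\end{lem}

\begin{proof}
By symmetry, the density of the output at $\bth$ is $g(\bth) \int [1 + w(\bth) - w(\bth')] g(\bth') d\bth' = g(\bth) w(\bth)$.
\end{proof}

In our application, $w$ depends on the unknown $s$ through $a$ and $r$. To estimate it, we need these functions at complex arguments. Write $a = a_{0} + a_{1}$ and $r = r_{0} + r_{1}$, where index $0$ restricts the expectations in \eqref{eq:ar} to the event $\{ m(x + \xi) \geq 1 - \beta \}$, and index $1$ to its complement. All these functions are determined by the model, so they are public. Let $\ell^{2}_{\C}$ denote complex $\ell^{2}$.

\begin{lem} \label{lem:extend}
For each $\bth$, the functions $a_{0}, a_{1}, r_{0}, r_{1}$ extend to entire functions on $\ell^{2}_{\C}$, with the following bounds.
\begin{enumerate}
\item[(a)] $|a_{0}|, |r_{0}| \leq 2\beta \, e^{|v|^{2}/2\sigma^{2}}$ at $x + \ii v$, for all $x, v \in \ell^{2}$.
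\item[(b)] If the data are $(\kappa, V)$-regular, then $|a_{1}|, |r_{1}| \leq 2\beta^{2n}$, and hence $|a|, |r| \leq 4\beta$, on the complex ball $|z - s| \leq \sigma$.
\end{enumerate}
\end{lem}

\begin{proof}
Each expectation has the form $\E H(x + \xi)$ with $H \geq 0$. The variable $H(x + \xi)$ is square integrable by \eqref{eq:tail}, Lemma \ref{lem:accept} and the bound $K_{x} \leq f_{x} \leq e^{2B\|x\|}$. By the Cameron--Martin formula, the entire function
\[
z \mapsto \E \left[ H(x + \xi) \exp \left( \frac{\ip{z - x}{\xi}}{\sigma^{2}} - \frac{\ip{z - x}{z - x}}{2\sigma^{2}} \right) \right]
\]
equals $\E H(z + \xi)$ for real $z$, so it does not depend on the base point $x$. At $z = x + \ii v$ its modulus is at most $e^{|v|^{2}/2\sigma^{2}} \E H(x + \xi)$. Also, $1/f_{z}(\bth) = \int e^{\ip{z}{T(\bth') - T(\bth)}} \eta^{\otimes B}(d\bth')$ is entire, with modulus at most $1/f_{x}(\bth)$. Thus each of the four functions satisfies
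\begin{equation} \label{eq:growth}
|F(x + \ii v)| \leq e^{|v|^{2}/2\sigma^{2}} F(x).
\end{equation}
At real points, $a_{0} \leq \beta$, and $r_{0} \leq \beta/(1 - \beta)$ by Proposition \ref{prop:exact}. This proves (a).

For (b), let $x$ be real with $|x - s| \leq \sigma$, and note that $\sigma \leq \sqrt{c}\, n \leq \kappa n/4$. By Lemma \ref{lem:accept}, the event $m(x + \xi) < 1 - \beta$ forces $\| \xi \| > \kappa n/4$. By \eqref{eq:tail}, its probability is at most
\[
P_{1} := \sqrt{2} \exp(-\kappa^{2} nB/64c) \leq \sqrt{2} \, e^{-31 nB}.
\]
So $a_{1}(x) \leq P_{1} \leq \beta^{2n}$. Jensen's inequality gives $K_{x + \xi}/f_{x} \leq f_{x+\xi}/f_{x} \leq e^{\ip{\xi}{T - \bar{T}}}$, and the last variable has $L^{2}$ norm $e^{\sigma^{2}|T - \bar{T}|^{2}} \leq e^{4cnB}$. By Lemma \ref{lem:accept} and the Cauchy--Schwarz inequality,
\[
r_{1}(x, \bth) \leq e^{6cnB} P_{1}^{1/2} \leq e^{-15n} \leq \beta^{2n}.
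\]
Now apply \eqref{eq:growth} with $|v| \leq \sigma$, and use $2\sqrt{e}\,\beta + 2\beta^{2} \leq 4\beta$.
\end{proof}

\section{Differential privacy of exact posterior sampling} \label{sec:privacy}

We first describe the communication model. We then state and prove the main result, comment on its assumptions, and show that its rates cannot be improved.

\subsection{Protocols in a data sharing context} \label{sec:protocols}

There are $N \leq n$ owners, each holding a publicly known number of records, and a coordinator who holds none. In a \emph{protocol}, the participants take turns in a fixed cyclic order to write messages on a public transcript. Messages take values in standard Borel spaces and may be empty. Each is drawn from a kernel that depends only on the transcript so far and on the writer's own records. The protocol stops almost surely, and its last message is the output.

\begin{defn}
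\emph{\textbf{Passive and active privacy:}} A protocol is passively $\mu$-GDP if its transcript is a $\mu$-GDP function of the data. It is actively $\mu$-GDP if, for each owner $i$, the transcript is a $\mu$-GDP function of the records of $i$, whatever kernels the other participants use.
\end{defn}

Active privacy implies passive privacy. Neither relies on cryptography or on hidden channels. We use the following facts from \citet{Dong22}.
\begin{itemize}
\item Two laws satisfy the $\mu$-GDP inequalities if and only if they are the images of $\mathcal{N}(0,1)$ and $\mathcal{N}(\mu, 1)$ under a common Markov kernel.
\item Adding independent $\mathcal{N}(0, \tau^{2})$ noise to the coordinates of a statistic of $\ell^{2}$ sensitivity $\Delta$ is $(\Delta/\tau)$-GDP.
\item The values of $\mu^{2}$ add under composition, and changing $t$ records instead of one replaces $\mu$ by $t\mu$.
\end{itemize}
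In addition, $\epsilon$-DP implies $2\epsilon$-GDP. Indeed, every $\epsilon$-DP pair of laws is an image of binary randomised response, and $e^{\epsilon}/(1 + e^{\epsilon}) \leq \Phi(\epsilon)$ for the standard normal distribution function $\Phi$.

Let $s_{i}$ be the sum of $S(y)$ over the records of owner $i$, so that $s = \sum_{i} s_{i}$. Changing one record moves coordinate $l$ of $s_{i}$ by at most $\Delta_{l}$, and hence moves $s_{i}$ by at most $\Delta$ in $\ell^{2}$. In a \emph{Gaussian release}, every owner publishes $s_{i}$ with independent $\mathcal{N}(0, \sigma^{2}/N)$ noise in each coordinate. The sum of these messages is an input for Algorithm \ref{alg:oneshot}, and the release contributes $N\Delta^{2}/\sigma^{2}$ to $\mu^{2}$.

\subsection{The main result} \label{sec:main}

\begin{thm} \label{thm:main}
Suppose that Assumption \ref{asmp:smooth} holds, fix $\kappa$ and $V$, and let $c$ be as in \eqref{eq:constants}. Let $1 \leq N \leq n$ and $k \geq 1$.
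\begin{enumerate}
\item[(a)] There is a passively $\mu$-GDP protocol with
\[
\mu^{2} \leq \frac{326 \Delta^{2}}{c} \cdot \frac{Nk}{n}
\]
whose output has law exactly $\pi^{\otimes k}$ on every $(\kappa, V)$-regular data set.
\item[(b)] For every $\gamma \in [0, 1)$, there is an actively $\mu$-GDP protocol with
\[
\mu^{2} \leq \frac{148 \Delta^{2}}{c} \cdot \frac{N \left( k + \min \{ N, \log(1/\gamma) \} \right)}{n}
\]
whose output is within total variation distance $\gamma$ of $\pi^{\otimes k}$ on every $(\kappa, V)$-regular data set.
\end{enumerate}
In both protocols the owners send one message each, simultaneously. In (a), the coordinator first announces one random integer.
\end{thm}

\paragraph{Remarks:} Privacy holds for all data sets. Regularity is needed only for the law of the output. Some such condition is natural, since one record can move a fixed amount of mass between the modes of a bimodal posterior. Exactness refers to the law of the output given the data, averaged over all the randomness of the protocol.

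With $\epsilon = \mathcal{O}(1)$, $\delta = o(1/n)$ and proposal steps of order $n^{-1/2}$, the analysis of \citet{Yildirim16} allows order $n/\log n$ iterations of a Markov chain. At the same privacy level, part (a) gives order $n/(N \log n)$ draws that are exact and independent.

For $N = n$ and $k = 1$, part (a) gives $\mu = \mathcal{O}(1)$. So every individual can randomise his or her own record, at a privacy level that does not depend on $n$, and a draw from the noise-free posterior can still be recovered.

\paragraph{Proof of the main result:} Lemma \ref{lem:select} calls for bounded unbiased estimates of analytic functions of $s$. We give two mechanisms for this. In both, the messages do not depend on the function to be estimated. For $b > 0$, let $b_{l} = b (\Delta_{l}/\Delta)^{1/3}$, so that
\begin{equation} \label{eq:scales}
\sum_{l} b_{l}^{2} = b^{2}, \qquad \sum_{l} \Delta_{l}/b_{l} = \Delta/b.
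\end{equation}

\begin{lem} \label{lem:laplace} \textbf{(Laplace release)}
Let $\tau > 0$ and $b^{2} = \tau^{2}/6N$. Let every owner publish $s_{i}$ with independent Laplace noise of scale $b_{l}$ in coordinate $l$. This is $(\Delta \sqrt{6N}/\tau)$-DP. Suppose that $F$ is entire on $\ell^{2}_{\C}$, real on $\ell^{2}$, and satisfies $|F(x + \ii v)| \leq M e^{|v|^{2}/2\tau^{2}}$ for all $x, v \in \ell^{2}$. Then the messages determine an unbiased estimate of $F(s)$ of modulus at most $2M$.
\end{lem}

\begin{proof}
Privacy follows from \eqref{eq:scales}. The total noise $\zeta$ lies in $\ell^{2}$ almost surely. With $\alpha$ ranging over finitely supported multi-indices, define
\[
\hat{F} = \sum_{\alpha} \Big[ \prod_{l} \binom{N}{\alpha_{l}} (-b_{l}^{2})^{\alpha_{l}} \Big] \partial^{2\alpha} F.
\]
Cauchy's inequality on the polydisc with radii $\tau \sqrt{2\alpha_{l}}$ gives, for real $x$,
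\[
|\partial^{2\alpha} F(x)| \leq M \prod_{l} (2\alpha_{l})! \left( \frac{e}{2\alpha_{l}\tau^{2}} \right)^{\alpha_{l}} \leq M \prod_{l} \alpha_{l}! \, (e/\tau^{2})^{\alpha_{l}}.
\]
Hence the series converges absolutely and uniformly on $\ell^{2}$, and
\[
|\hat{F}| \leq M \prod_{l} (1 - eNb_{l}^{2}/\tau^{2})^{-1} \leq M/(1 - e/6) \leq 2M.
\]
If $Y$ is Laplace with scale $b_{l}$ and $g$ is bounded with bounded derivatives, two integrations by parts give $\E (g - b_{l}^{2} g'')(x + Y) = g(x)$. The part of the series with $\alpha$ supported in $\{1, \ldots, l_{0}\}$ is $\prod_{l \leq l_{0}} (1 - b_{l}^{2} \partial_{l}^{2})^{N} F$. Its mean at $s + \zeta$ is therefore $\E F(s + \zeta_{> l_{0}})$, where $\zeta_{>l_{0}}$ keeps only the coordinates beyond $l_{0}$. Letting $l_{0} \to \infty$ gives $\E \hat{F}(s + \zeta) = F(s)$ by bounded convergence.
\end{proof}

The second mechanism needs analyticity only near $s$. Each owner adds \emph{complex} noise and attaches a random sign, whose role is to cancel the contribution of large noise values.

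\begin{lem} \label{lem:complex} \textbf{(Complex release)}
There is a $(6N\Delta/\sigma)$-DP mechanism, with one message per owner, that has the following property. Suppose that $F: \ell^{2}_{\C} \to \C$ is measurable, $|F| \leq M$ everywhere, $F$ is holomorphic on $|z - s| < \sigma$, and $F(s)$ is real. Then the messages determine a real unbiased estimate of $F(s)$ of modulus at most $4^{N} M$.
\end{lem}

\begin{proof}
Let $b = \sigma/5N$ and $\chi(\zeta) = (1 - N|\zeta|/\sigma)_{+}$. Owner $i$ draws $\zeta_{i}$ with independent complex coordinates, coordinate $l$ having density proportional to $e^{-|z|/b_{l}}$ on $\C$. It then draws a sign $\varsigma_{i} \in \{-1, 1\}$ with conditional mean $\chi(\zeta_{i})/2$, and publishes $z_{i} = s_{i} + \zeta_{i}$ and $\varsigma_{i}$.

By \eqref{eq:scales}, $z_{i}$ is $(5N\Delta/\sigma)$-DP. Given $z_{i}$, each sign has probability at least $1/4$, and changing a record moves this probability by at most $N\Delta/4\sigma$. So the sign adds at most $N\Delta/\sigma$ to the privacy loss.

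Since $\E|\zeta_{i}|^{2} = 6b^{2}$, we have $\lambda := \E\chi(\zeta_{i})/2 \geq (1 - \sqrt{6}/5)/2 \geq 1/4$. The estimate is the real part of $\lambda^{-N} \varsigma_{1} \cdots \varsigma_{N} F(z_{1} + \cdots + z_{N})$. This quantity has modulus at most $4^{N}M$ and mean
\[
\lambda^{-N} \, \E \Big[ F(s + \zeta_{1} + \cdots + \zeta_{N}) \prod_{i} \chi(\zeta_{i})/2 \Big].
\]
The product vanishes unless $|\sum_{i} \zeta_{i}| < \sigma$. Multiplying all the $\zeta_{i}$ by a common $e^{\ii \phi}$ changes neither their law nor the product. Averaging over $\phi$ therefore replaces $F(s + \sum_{i} \zeta_{i})$ by $F(s)$, by the mean value property. The mean is thus $F(s)$.
\end{proof}

For part (a), we also use the fact that an expensive mechanism costs little if it is rarely called.

\begin{lem} \label{lem:level} \textbf{(Random privacy level)}
Let $J$ be an integer, independent of the data, with $P(J \geq j) = 4^{-j}$ for $j \geq 0$. If a mechanism is $\epsilon \sqrt{J}$-DP given $J$, then $J$ and the output of the mechanism are jointly $2\epsilon$-GDP.
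\end{lem}

\begin{proof}
Let $P, Q$ be the joint laws under two neighbours. Conditioning on $J$ gives, for any event $D$ and $\epsilon' \geq 0$,
\[
P(D) - e^{\epsilon'} Q(D) \leq \E (1 - e^{\epsilon' - \epsilon \sqrt{J}})_{+}.
\]
The function $x \mapsto (1 - e^{\epsilon' - x})_{+}$ is non-decreasing and vanishes for $x \leq 0$. So it suffices to show $P(\epsilon\sqrt{J} > x) \leq P(Y > x)$ for $x \geq 0$, where $Y \sim \mathcal{N}(2\epsilon^{2}, 4\epsilon^{2})$. Integrating $e^{-(u + w)^{2}/2} \geq e^{-u^{2} - w^{2}}$ over $w > 0$ gives $1 - \Phi(u) \geq e^{-u^{2}}/\sqrt{8}$. With $j = \lfloor x^{2}/\epsilon^{2} \rfloor + 1$, we obtain
\[
P(\epsilon \sqrt{J} > x) = 4^{-j} \leq e^{-j/4}/\sqrt{8} \leq 1 - \Phi(x/2\epsilon) \leq P(Y > x). \qedhere
\]
\end{proof}

\begin{proof} \emph{(Theorem \ref{thm:main}(a))} \\
Take $B = k$, and put $q = a - r$ and $q_{0} = a_{0} - r_{0}$. By Proposition \ref{prop:exact}, the batch returned by Algorithm \ref{alg:oneshot} has density $(1 - q(s, \bth)) f_{s}(\bth)$. To reach $f_{s}$ by Lemma \ref{lem:select}, we must estimate
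\begin{equation} \label{eq:series}
w - 1 = \frac{1}{1 - q} - 1 = \sum_{j \geq 1} q_{0}^{j} + R, \qquad R := \frac{q - q_{0}}{(1 - q)(1 - q_{0})},
\end{equation}
at the point $s$.

By Lemma \ref{lem:extend}(a), $q_{0}^{j}$ satisfies the hypothesis of Lemma \ref{lem:laplace} with $M = (4\beta)^{j}$ and $\tau = \sigma/\sqrt{j}$. Call the resulting estimate $\hat{Q}_{j}(\bth)$.

For regular data, Lemma \ref{lem:extend} gives $|q|, |q_{0}| \leq 8\beta$ and $|q - q_{0}| \leq 4\beta^{2n}$ on $|z - s| \leq \sigma$. So $R$ is holomorphic there, with $|R| \leq 5\beta^{2n}$. Redefine $R$ to be zero wherever it is undefined or violates this bound. This does not require knowledge of $s$, and it makes Lemma \ref{lem:complex} applicable with $M = 5\beta^{2n}$. Call the resulting estimate $\hat{R}(\bth)$. With $J$ as in Lemma \ref{lem:level}, so that $P(J = j) = 3 \cdot 4^{-j-1}$, set
\begin{equation} \label{eq:What}
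\hat{W}(\bth) = \frac{4^{J+1}}{3} \left( \mathbf{1}_{\{J \geq 1\}} \hat{Q}_{J}(\bth) + \mathbf{1}_{\{J = N\}} \hat{R}(\bth) \right).
\end{equation}
The complete protocol is Algorithm \ref{alg:exact}.

\begin{algorithm}
\caption{\textbf{Exact posterior sampling within a data sharing context}} \label{alg:exact}
The coordinator announces $J$, where $P(J \geq j) = 4^{-j}$. \\
The owners make two Gaussian releases. If $J \geq 1$, they add a Laplace release with $\tau = \sigma/\sqrt{J}$. If $J = N$, they also add a complex release. All noises are independent. \\
The coordinator runs Algorithm \ref{alg:oneshot} on each Gaussian release, obtaining $\bth$ and $\bth'$. \\
It outputs $\bth$ with probability $(1 + \hat{W}(\bth) - \hat{W}(\bth'))/2$, and $\bth'$ otherwise.
\end{algorithm}

Since $N \leq n$, for all data we have
\[
|\hat{W}| \leq \tfrac{8}{3} \cdot 16\beta + \tfrac{20}{3} (16\beta^{2})^{n} \leq \tfrac{1}{2}.
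\]
For regular data, \eqref{eq:series} and \eqref{eq:What} show that $\hat{W}(\bth)$ has conditional mean $w(\bth) - 1$ given $(\bth, \bth')$, and likewise for $\bth'$. By Lemma \ref{lem:select}, the output has law $\pi^{\otimes k}$.

Given $J$, the Laplace and complex releases together have privacy loss at most $(\sqrt{6} + 6) \Delta \sqrt{NJ}/\sigma \leq 9\Delta\sqrt{NJ}/\sigma$. Lemma \ref{lem:level} and composition with the two Gaussian releases give
\[
\mu^{2} \leq (18^{2} + 2) \frac{N\Delta^{2}}{\sigma^{2}} = \frac{326 \Delta^{2} Nk}{cn}. \qedhere
\]
\end{proof}

\begin{proof} \emph{(Theorem \ref{thm:main}(b))} \\
An active coordinator could announce a large $J$, so here we use no public randomness. Instead, we make the candidates very accurate. For $L \geq 1$, take $B = \lceil k/L \rceil$ and run Algorithm \ref{alg:oneshot} on each of $2L$ independent Gaussian releases. List the batches with $A = 1$, then those with $A = 0$, each group in its original order. Keep the first $L$ batches, $\bth_{1}, \ldots, \bth_{L}$, and call them a \emph{pooled sample}. It contains $LB$ draws, where $k \leq LB \leq k + L - 1$. Surplus draws are discarded at the end.

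We sum over the number $j$ of flags equal to one. By Proposition \ref{prop:exact}, the density of the pooled sample with respect to $\pi^{\otimes LB}$ is
\[
\sum_{j \geq L} \binom{2L}{j} (1 - a)^{j} a^{2L - j} + \sum_{j < L} \binom{2L}{j} (1 - a)^{j} a^{L} \prod_{l = j+1}^{L} r(\cdot, \bth_{l}),
\]
evaluated at $s$. By the binomial theorem, this equals $1 - q_{L}$, where
\[
q_{L} = \sum_{j < L} \binom{2L}{j} (1 - a)^{j} a^{L} \Big( a^{L - j} - \prod_{l = j+1}^{L} r(\cdot, \bth_{l}) \Big).
\]
This function is entire. For regular data, Lemma \ref{lem:extend}(b) gives
\begin{equation} \label{eq:pooled}
|q_{L}| \leq 4^{L} (1 + 4\beta)^{L} (4\beta)^{L} \leq 30^{-L} \qquad \text{on } |z - s| \leq \sigma.
\end{equation}

If $\log(1/\gamma) < N$, output one pooled sample with $L = \lceil \log(1/\gamma) \rceil$. By \eqref{eq:pooled} its error is at most $\gamma$, and
\[
\mu^{2} \leq \frac{2LN\Delta^{2}}{\sigma^{2}} \leq \frac{2\Delta^{2} N (k + \log(1/\gamma))}{cn}.
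\]

Otherwise take $L = N$, and use two independent pooled samples and one complex release. By \eqref{eq:pooled}, the function $w - 1 = q_{N}/(1 - q_{N})$ is holomorphic and bounded by $2 \cdot 30^{-N}$ on the ball. Truncate it as we truncated $R$. Lemma \ref{lem:complex} then gives unbiased estimates of modulus at most $2(4/30)^{N} \leq 1/2$, and Lemma \ref{lem:select} gives an exact output. The cost is
\[
\mu^{2} \leq 4N \cdot \frac{N\Delta^{2}}{\sigma^{2}} + \left( \frac{12N\Delta}{\sigma} \right)^{2} \leq \frac{148 \Delta^{2} N(k + N)}{cn}.
\]
In both cases an owner's message depends on no other message, so the guarantee is active.
\end{proof}

\subsubsection{On the assumptions about the model and the data} \label{sec:assumptions}

Assumption \ref{asmp:smooth} and regularity follow from familiar conditions. Global log-concavity is not required. The proof of the next proposition is in the Appendix.

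\begin{prop} \label{prop:conditions}
(a) Assumption \ref{asmp:smooth} holds if, for some $h_{0}$, the function $\log p(y|\theta) - \log h_{0}(y)$ and its $\theta$-derivatives up to order $3d + 4$ are continuous on a neighbourhood of $\Theta$ and bounded there uniformly in $y$.

(b) Suppose that Assumption \ref{asmp:smooth} holds and that $\eta$ has a density bounded above and away from zero on $\Theta$. Let $\hat{\theta}$ maximise $\bar{\ell}(\theta) = n^{-1} \sum_{t} \log p(y_{t}|\theta)$ over $\Theta$, and let $\lambda \in (0, 1]$. Suppose that $\nabla^{2} \bar{\ell} \preceq -\lambda I$ on a convex set $\Theta_{0} \subseteq \Theta$, and that $\bar{\ell} \leq \bar{\ell}(\hat{\theta}) - \lambda$ on $\Theta \setminus \Theta_{0}$. Then the data are $(\lambda/4, V)$-regular, where $V$ depends only on $\lambda$, the model and the prior.
\end{prop}

Strongly concave log-likelihoods are covered by taking $\Theta_{0} = \Theta$. More generally, suppose that the records are i.i.d.\ and that the expected log-likelihood has a unique maximiser, with negative definite Hessian. Then the condition in (b) holds for a fixed $\lambda$, except with probability exponentially small in $n$. This follows from Hoeffding's inequality for finitely many of the $S_{l}$, because the rest of the expansion is uniformly small in $C^{2}$. Logistic regression with bounded, non-degenerate covariates is an example.

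\subsection{Optimality} \label{sec:lower}

The lower bounds use data sets that contain only two distinct records, $y^{0}$ and $y^{1}$. Let $\psi(\theta) = \log p(y^{1}|\theta) - \log p(y^{0}|\theta)$ and fix $\nu \in (0, 1)$. For constants $c_{n}$, put
\[
U_{n} = \sqrt{n} (\psi(\theta) - c_{n}), \qquad Z_{n}(z) = \E e^{zU_{n}},
\]
where $\theta$ follows the posterior given $\lfloor \nu n \rfloor$ copies of $y^{1}$ and $n - \lfloor \nu n \rfloor$ copies of $y^{0}$. If the number of copies of $y^{1}$ is instead $\lfloor \nu n \rfloor + x\sqrt{n}$, this posterior is multiplied by $e^{xU_{n}}/Z_{n}(x)$.

\begin{asmp} \label{asmp:limit}
There is a non-constant random variable $U$ such that $Z_{n}(x) \to Z(x) := \E e^{xU} < \infty$ for all $x \in \R$.
\end{asmp}

It follows that $U_{n} \to U$ in distribution and that $Z_{n} \to Z$ locally uniformly on $\C$.

\begin{thm} \label{thm:lower}
Suppose that Assumption \ref{asmp:limit} holds. There are constants $c_{0}, \gamma_{0} > 0$ and $n_{0}$ with the following property. Let $n \geq n_{0}$, $1 \leq N, k \leq n$ and $0 \leq \gamma \leq \gamma_{0}$, and let every owner hold at least $\lfloor n/N \rfloor$ records. Consider any protocol whose output is within total variation distance $\gamma$ of $\pi^{\otimes k}$ on all data sets in $\{ y^{0}, y^{1} \}^{n}$.
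\begin{enumerate}
\item[(a)] If the protocol is passively $\mu$-GDP, then $\mu^{2} \geq c_{0} \log (1 + Nk/n)$.
\item[(b)] Suppose in addition that $Z$ has a zero in $\C$. If the protocol is actively $\mu$-GDP, or if its transcript is $(\mu/2)$-DP, then
\[
\mu^{2} \geq c_{0} \log \left( 1 + \frac{N (k + \min \{ N, \log(1/\gamma) \})}{n} \right).
\]
\end{enumerate}
\end{thm}

The extra condition in (b) holds whenever $U$ is sub-Gaussian but not Gaussian. Indeed, $Z$ then has order at most two, and if it had no zeros, Hadamard's theorem would make it the exponential of a quadratic. Such limits arise when the maximum likelihood estimate reaches the boundary of $\Theta$, as in the following example.

\begin{cor} \label{cor:bernoulli}
Consider Bernoulli$(\theta)$ records with the uniform prior on $[1/2, 3/4]$, and let $n, N, k, \gamma$ and the division of the records be as in Theorem \ref{thm:lower}. Require error at most $\gamma$ on every data set. The least possible $\mu^{2}$ is of order $Nk/n$ under passive privacy, and of order $N(k + \min\{N, \log(1/\gamma)\})/n$ under active privacy, whenever the respective expression is at most one. One exact draw is possible with bounded $\mu$ for all $N \leq n$ under passive privacy. Under active privacy, it is possible if and only if $N = \mathcal{O}(\sqrt{n})$.
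\end{cor}

\begin{proof}
Each log-likelihood is smooth with second derivative at most $-1$. By Proposition \ref{prop:conditions}, Theorem \ref{thm:main} applies to all data sets. For Theorem \ref{thm:lower}, take $y^{0} = 0$, $y^{1} = 1$, $\nu = 1/2$ and $c_{n} = 0$. The density of $U_{n}$ at $u \in [0, \sqrt{n} \log 3]$ is proportional to
\[
e^{(\lfloor n/2 \rfloor - n/2) u/\sqrt{n}} \cosh (u/2\sqrt{n})^{-n-2}.
\]
This tends to $e^{-u^{2}/8}$ and is at most $e^{-u^{2}/16}$. So Assumption \ref{asmp:limit} holds with $U$ half-normal, and $Z$ has a zero.
\end{proof}

\paragraph{Proof of the lower bounds:} Part (a) is a variant of the usual lower bounds for distributed summation \citep{Beimel08, Duchi19}. For part (b), we show that privacy forces the output probabilities to be very close to polynomials in $x$, whereas a zero of $Z_{n}$ gives the true posterior probabilities a pole. Both parts use the product structure of transcripts, as in \citet{McGregor10} and \citet{Kairouz15}.

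We begin by constructing a random data set. Let $\nu_{0} = \min\{\nu, 1 - \nu\}$ and $M = \min \{ N, \lfloor \nu_{0} n \rfloor \}$, so that $M \geq \nu_{0} N/2$ for large $n$. For an integer $j \geq 1$ to be chosen later, put
\[
\omega = \frac{Mj}{\nu_{0}^{2} n} \geq \frac{Nj}{n}, \qquad
(t, \alpha) = \begin{cases} (\lfloor \omega^{-1/2} \rfloor, \, 1/2), & \omega \leq 1, \\ (1, \, 1/(2\omega)), & \omega > 1. \end{cases}
\]
We have $t \leq \lfloor n/N \rfloor$ and $Mt \leq \nu_{0} n$. This is clear if $t = 1$. If $t \geq 2$, then $M = N$ and $t \leq \nu_{0} \sqrt{n/N}$.

Let $u_{1}, \ldots, u_{M}$ be independent Bernoulli$(\alpha)$ bits, and give owner $i \leq M$ a block of $t$ copies of $y^{u_{i}}$. Fix the other $n - Mt$ records so that $\lfloor \nu n \rfloor - \lfloor tM\alpha \rfloor$ of them are $y^{1}$ and the rest are $y^{0}$. Write
\[
v^{2} = M\alpha(1 - \alpha), \qquad X = \frac{1}{v} \sum_{i} (u_{i} - \alpha), \qquad h = \frac{tv}{\sqrt{n}}.
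\]
The posterior then has tilt $x = x_{0} + hX$, for a constant $x_{0} \in [0, 1]$. In both cases for $\omega$, direct substitution gives
\begin{equation} \label{eq:design}
\frac{\nu_{0}}{4} \leq h\sqrt{j} \leq \frac{1}{2}, \qquad v^{2} \geq \min \left\{ \frac{M}{4}, \frac{\nu_{0}^{2} n}{4j} \right\}.
\end{equation}
Define $\rho^{2} = \alpha (e^{t^{2}\mu^{2}} - 1)$. If $\rho \geq c_{1}$, then $\mu^{2} \geq \omega \log(1 + 2c_{1}^{2})$ when $\omega \leq 1$, and $\mu^{2} \geq \log(1 + 2c_{1}^{2}\omega)$ when $\omega > 1$. Hence
\begin{equation} \label{eq:goal}
\rho \geq c_{1} > 0 \quad \Longrightarrow \quad \mu^{2} \geq c_{1}' \log(1 + Nj/n),
\end{equation}
where $c_{1}' > 0$ depends only on $c_{1}$. Our aim is therefore to bound $\rho$ from below.

Let $e_{i} = (u_{i} - \alpha)/\sqrt{\alpha(1 - \alpha)}$. The products $e_{I} = \prod_{i \in I} e_{i}$ form an orthonormal basis for functions of $u$. Let $\mathcal{T}$ be the transcript. Part (b) of the next lemma is a second-moment analogue of the concurrent composition theorems of \citet{Lyu22} and \citet{Vadhan23}, and we prove it directly.

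\begin{lem} \label{lem:contraction}
(a) Under passive $\mu$-GDP, $\E \big[ \E[X | \mathcal{T}]^{2} \big] \leq \rho^{2}$.

(b) Under either privacy hypothesis of Theorem \ref{thm:lower}(b), every real function $g = \sum_{I} g_{I} e_{I}$ satisfies
\[
\E \big[ \E[g | \mathcal{T}]^{2} \big] \leq \sum_{I} g_{I}^{2} \rho^{2|I|}.
\]
\end{lem}

\begin{proof}
Let $\mathcal{T}_{l}$ be the first $l$ messages, and let $b_{i}^{l} = \E[e_{i} | \mathcal{T}_{l}]$. The kernel of each message involves at most one bit. By Bayes' rule, the bits are independent given $\mathcal{T}_{l}$, and $b_{i}^{l}$ changes only when owner $i$ writes. By martingale convergence, it suffices to prove both claims for $\mathcal{T}_{H}$ with $H$ finite.

If $P_{0}, P_{1}$ are the laws of $\mathcal{T}_{H}$ given $u_{i} = 0, 1$, then
\begin{equation} \label{eq:chi}
\E (b_{i}^{H})^{2} = \alpha(1 - \alpha) \int \frac{(dP_{1} - dP_{0})^{2}}{\alpha \, dP_{1} + (1 - \alpha) \, dP_{0}} \leq \alpha \chi^{2}(P_{1} \| P_{0}) \leq \rho^{2}.
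\end{equation}
The last step uses $t\mu$-GDP for each value of the other bits, together with data processing and joint convexity for $\chi^{2}$. Also, $\E b_{i}^{H} b_{i'}^{H} = \E e_{i} e_{i'} = 0$ for $i \neq i'$. Since $X = M^{-1/2} \sum_{i} e_{i}$, claim (a) follows.

For (b), define $W_{i}^{l}$ backwards, starting from $W_{i}^{H} = (b_{i}^{H})^{2}$. If owner $i$ writes message $l$, let $W_{i}^{l-1} = \E[W_{i}^{l} | \mathcal{T}_{l-1}]$. Otherwise, let $W_{i}^{l-1}$ be the conditional essential supremum of $W_{i}^{l}$ given $\mathcal{T}_{l-1}$. Backward induction gives $W_{i}^{l} \geq (b_{i}^{l})^{2}$.

We claim that $W_{i}^{0} \leq \rho^{2}$. Fix $\delta > 0$, and let the participants other than $i$ deviate as follows. They draw each of their messages from its original conditional law given $\mathcal{T}_{l-1}$, further conditioned on $W_{i}^{l} \geq W_{i}^{l-1} - \delta$. This event has positive conditional probability, so the new law of the transcript is absolutely continuous with respect to the old one. The deviation uses only the transcript. It therefore leaves unchanged the likelihood ratio for $u_{i}$, the functions $b_{i}^{l}$, and the conditional laws of the messages of $i$. Under the deviation, then, $\E (b_{i}^{H})^{2} \geq W_{i}^{0} - H\delta$.

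On the other hand, \eqref{eq:chi} remains valid under the deviation. For active privacy this holds by definition. For a $(\mu/2)$-DP transcript it holds because the likelihood ratio still lies in $[e^{-t\mu/2}, e^{t\mu/2}]$, which implies $t\mu$-GDP. Letting $\delta \to 0$ proves the claim.

Now consider the positive semidefinite matrices
\[
\Gamma_{i}^{l} = \begin{pmatrix} 1 & b_{i}^{l} \\ b_{i}^{l} & W_{i}^{l} \end{pmatrix}.
\]
If owner $i$ writes message $l$, then $\E[\Gamma_{i}^{l} | \mathcal{T}_{l-1}] = \Gamma_{i}^{l-1}$. If not, then $\Gamma_{i}^{l} \preceq \Gamma_{i}^{l-1}$ almost surely. Tensor products preserve the order of positive semidefinite matrices, so $\E[ \bigotimes_{i} \Gamma_{i}^{l} | \mathcal{T}_{l-1}] \preceq \bigotimes_{i} \Gamma_{i}^{l-1}$. Iterating gives
\[
\E \bigotimes_{i} \Gamma_{i}^{H} \preceq \operatorname{diag}(1, \rho^{2})^{\otimes M}.
\]
Evaluating both quadratic forms at the vector $(g_{I})$ proves (b).
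\end{proof}

The next lemma, proved in the Appendix, is a discrete form of Bernstein's classical principle that a singularity limits the rate of polynomial approximation.

\begin{lem} \label{lem:pole}
Suppose that $Z$ has a complex zero. There are an interval $D$ and constants $C_{1}, j_{0}, n_{0} \geq 1$ with the following property. Let $F_{n}(x) = \E[e^{xU_{n}} \mathbf{1}_{D}(U_{n})]/Z_{n}(x)$. If $n \geq n_{0}$, $j \geq j_{0}$, and $x_{1}, \ldots, x_{2j} \in [0, 3]$ are at mutual distance at least $\nu_{0}/4j$, then every polynomial $Q$ of degree at most $j$ satisfies
\[
\max_{l} |F_{n}(x_{l}) - Q(x_{l})| \geq e^{-C_{1} j}.
\]
\end{lem}

\begin{proof} \emph{(Theorem \ref{thm:lower})} \\
(a) Take $j = \min \{ k, \lfloor \nu_{0}^{2} n \rfloor \} \geq \nu_{0}^{2} k/2$, and keep only the first $j$ draws. By \eqref{eq:design}, $v^{2} \geq 1/4$, so $\E X^{4} \leq 3 + v^{-2} \leq 7$. H\"older's inequality gives $\E X_{+} = \E X_{-} \geq 1/(2\sqrt{7})$. Since $\E X_{\pm} \leq 0.1 + P(\pm X \geq 0.1)^{1/2}$, both $X \geq 0.1$ and $X \leq -0.1$ have probability at least $1/130$.

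There is $v_{0} > 0$ such that $(\log Z_{n})'' \geq v_{0}$ on $[-2, 2]$ for large $n$. The laws of $j$ posterior draws with tilts $x_{0} \pm h/10$ therefore have Hellinger affinity
\[
\left( \frac{Z_{n}(x_{0})}{\sqrt{Z_{n}(x_{0} + h/10) Z_{n}(x_{0} - h/10)}} \right)^{j} \leq e^{-v_{0} j h^{2}/200}.
\]
By \eqref{eq:design}, their total variation distance is at least a constant $c_{2} \in (0, 1)$. This distance is attained by a likelihood ratio event, which says that the sum of $U_{n}$ over the $j$ draws exceeds a threshold. The probability $F(x)$ of this event under tilt $x$ is non-decreasing in $x$. With $X'$ an independent copy of $X$,
\[
\E[X F(x_{0} + hX)] = \tfrac{1}{2} \E \left[ (X - X') \left( F(x_{0} + hX) - F(x_{0} + hX') \right) \right] \geq \frac{0.2 \, c_{2}}{130^{2}} =: 2\gamma_{0}.
\]
Let $Y$ be the indicator that the output of the protocol lies in this event. Accuracy gives $\E[XY] \geq 2\gamma_{0} - \gamma \geq \gamma_{0}$, whereas Lemma \ref{lem:contraction}(a) gives $\E[XY] \leq \rho$. Now apply \eqref{eq:goal}.

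(b) Let $\Lambda = \min \{ N, \log(1/\gamma) \}$. In view of (a), it suffices to bound $\mu^{2}$ below by a multiple of $\log(1 + N\Lambda/n)$. Take
\[
j = \left\lfloor \min \left\{ \frac{M}{256}, \frac{\nu_{0}\sqrt{n}}{16}, \frac{1}{C_{1}} \log \frac{1}{2\gamma} \right\} \right\rfloor.
\]
If $j < j_{0}$ and $n$ is large, then $\Lambda$ is bounded by a constant and (a) suffices. So let $j \geq j_{0}$. By \eqref{eq:design}, $v \geq 8\sqrt{j}$. We will bound $\rho$ from below, and may assume that $\rho \leq 1$.

Let $Y$ now indicate that the first output draw has $U_{n} \in D$. Let $f(u) = \E[Y|u]$, and let $g$ be the part of $f$ spanned by the $e_{I}$ with $|I| > j$. By Lemma \ref{lem:contraction}(b),
\[
\E g^{2} = \E[Yg] = \E \big[ Y \, \E[g | \mathcal{T}] \big] \leq \rho^{j} (\E g^{2})^{1/2},
\]
so $\E g^{2} \leq \rho^{2j}$. By exchangeability of the bits, $\E[f - g | X]$ is a polynomial $Q$ of degree at most $j$ in $x = x_{0} + hX$. Writing $\bar{f}(x) = \E[f | X]$, we obtain
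\begin{equation} \label{eq:approx}
\E (\bar{f}(x) - Q(x))^{2} \leq \rho^{2j}, \qquad |\bar{f}(x) - F_{n}(x)| \leq \gamma.
\end{equation}

For integers $0 < w < M$, \citet[Lemma 4.7.1]{Ash65} gives
\[
P \Big( \sum_{i} u_{i} = w \Big) \geq (8w)^{-1/2} e^{-M \, \mathrm{KL}(w/M \| \alpha)} \geq (8w)^{-1/2} e^{-(w - M\alpha)^{2}/v^{2}},
\]
where $\mathrm{KL}$ is the divergence between Bernoulli laws. If $0 \leq X \leq 4\sqrt{j}$, then $0 < w < M$ and $w \leq 5v^{2}/2$. Each possible value of $X$ in this range thus has probability at least $e^{-16j}/(5v)$.

For $l = 1, \ldots, 2j$, the interval $[(2l - 2)/\sqrt{j}, (2l - 1)/\sqrt{j}]$ contains at least $7v/(8\sqrt{j})$ such values, so it has probability at least $e^{-18j}$. By \eqref{eq:approx}, it contains a value of $X$ whose tilt $x_{l}$ satisfies
\[
|F_{n}(x_{l}) - Q(x_{l})| \leq (e^{9}\rho)^{j} + \gamma.
\]
By \eqref{eq:design}, these tilts lie in $[0, 3]$ and are separated by at least $h/\sqrt{j} \geq \nu_{0}/4j$. Since $\gamma \leq e^{-C_{1}j}/2$, Lemma \ref{lem:pole} yields $\rho \geq e^{-9 - C_{1}}/2$.

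Finally, $j$ is at least a constant multiple of $\min\{\Lambda, \sqrt{n}\}$. If $\Lambda \leq \sqrt{n}$, then \eqref{eq:goal} finishes the proof. Otherwise, use \eqref{eq:goal} together with $\log(1 + N\Lambda/n) \leq \log(1 + N^{2}/n) \leq 2\log(1 + N/\sqrt{n})$.
\end{proof}

\section{Conclusion} \label{sec:conclusion}

The penalty correction can do more than preserve an invariant distribution. Combined with one private choice between two candidates, it gives exact and independent posterior draws from a single round of messages. When the participants follow the protocol, doing without a curator multiplies $\mu^{2}$ by order $N$, and exactness costs only a constant factor. When they may deviate, exactness adds a term of order $N^{2}/n$. A complex zero of the limiting normalising constant makes this term unavoidable.

Our results concern privacy cost only. The coordinator must evaluate integrals and derivatives of public functions, and we have not bounded this computation. The messages are finite vectors for exponential families, but infinite sequences for general models. The constants depend on the dimension and the smoothness of the model, and we have not optimised them.

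Three questions remain open: the optimal dependence on the dimension, upper bounds under pure $\epsilon$-DP to accompany Theorem \ref{thm:lower}(b), and the cost of exactness under active privacy when all limiting posteriors are Gaussian.

\appendix
\section{Appendix}

\begin{proof} (Proposition \ref{prop:conditions})
(a) Multiply $\log p(y|\theta) - \log h_{0}(y)$ by a fixed smooth cut-off function that equals one near $\Theta$, and expand the product in a real Fourier series on a large cube. The coefficients at frequency $l \in \mathbb{Z}^{d}$ are $\mathcal{O}((1 + |l|)^{-3d-4})$, uniformly in $y$. Let the $\varphi_{l}$ be the sines and cosines, multiplied by a small constant times $(1 + |l|)^{-d-3}$. Then $\sum_{l} \| \varphi_{l} \|_{C^{2}} \leq 1$, and we may take $\Delta_{l}$ proportional to $(1 + |l|)^{-2d-1}$. Since $2(2d + 1)/3 > d$, we have $\Delta < \infty$.

(b) Let $\| x - s \| \leq \lambda n/4$. Up to an additive constant, $\ip{x}{\varphi}$ differs from $n\bar{\ell}$ by at most $\lambda n/4$ in $C^{2}$. So $\pi_{x}$ conditioned on $\Theta_{0}$ is dominated by a constant multiple of a $(\lambda n/2)$-strongly log-concave law. By the inequality of \citet{Brascamp76}, the covariance matrix of the latter is at most $2I/(\lambda n)$. If $\theta_{*}$ is its mean, then $\int_{\Theta_{0}} |\theta - \theta_{*}|^{2} \pi_{x}(d\theta) = \mathcal{O}(1/n)$.

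By convexity, the points of $\Theta$ within $1/n$ of $\hat{\theta}$ have volume at least a constant times $n^{-d}$. On this set $n\bar{\ell} \geq n\bar{\ell}(\hat{\theta}) - \Delta$, because $|\nabla \bar{\ell}| \leq \Delta$. Comparing with $\Theta \setminus \Theta_{0}$ gives
\[
\pi_{x}(\Theta \setminus \Theta_{0}) = \mathcal{O}(n^{d} e^{-\lambda n/2}) = \mathcal{O}(1/n).
\]
As $\Theta$ is bounded, $\operatorname{tr} \operatorname{Cov}_{\pi_{x}}(\theta) \leq \int |\theta - \theta_{*}|^{2} \pi_{x}(d\theta) = \mathcal{O}(1/n)$.
\end{proof}

\begin{proof} (Lemma \ref{lem:pole})
Let $Z(z_{*}) = 0$. The complex measure $e^{z_{*}u} P(U \in du)$ is not zero. So there is an interval $D$, whose end points are not atoms of $U$, such that $G(z) := \E[e^{zU} \mathbf{1}_{D}(U)]$ does not vanish at $z_{*}$. The functions $G_{n}(z) := \E[e^{zU_{n}} \mathbf{1}_{D}(U_{n})]$ converge to $G$ locally uniformly. By Hurwitz's theorem, there are constants $g_{0} > 0$ and $R_{0}$ such that, for large $n$, $Z_{n}$ has a zero $z_{n}$ with
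\[
|z_{n}| + 3 \leq R_{0}, \qquad |G_{n}(z_{n})| \geq g_{0}.
\]
Put $A = 8e/\nu_{0}$ and $R = 16AR_{0}^{2}$, and let $C$ bound $|Z_{n}|$ and $|G_{n}|$ on $|z| \leq R$ for all large $n$.

Take any $w + 1$ of the nodes, where $j \leq w < 2j$, and let $L_{0}, \ldots, L_{w}$ be their Lagrange basis polynomials. The separation of the nodes and the bound $w! \geq (j/e)^{w}$ give
\begin{equation} \label{eq:lagrange}
\sum_{l=0}^{w} |L_{l}(z)| \leq (|z| + 3)^{w} \left( \frac{4j}{\nu_{0}} \right)^{w} \sum_{l=0}^{w} \frac{1}{l!(w - l)!} \leq \left( A (|z| + 3) \right)^{w}.
\end{equation}
Let $\delta = \max_{l} |F_{n}(x_{l}) - Q(x_{l})|$. We may assume that $\delta \leq 1$. Since $0 \leq F_{n} \leq 1$ on $\R$, inequality \eqref{eq:lagrange} with $w = j$ gives $|Q| \leq 2(2AR)^{j}$ on $|z| = R$. The entire function $H = G_{n} - Z_{n} Q$ therefore satisfies
\[
|H(z_{n})| \geq g_{0}, \qquad |H(x_{l})| \leq C\delta, \qquad \max_{|z| = R} |H(z)| \leq 3C(2AR)^{j}.
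\]
Interpolate $H$ at all $2j$ nodes. By \eqref{eq:lagrange}, the interpolating polynomial has modulus at most $C\delta (AR_{0})^{2j}$ at $z_{n}$. By Hermite's formula, the interpolation error at $z_{n}$ is
\[
\left| \frac{1}{2\pi \ii} \oint_{|z| = R} \frac{H(z)}{z - z_{n}} \prod_{l=1}^{2j} \frac{z_{n} - x_{l}}{z - x_{l}} \, dz \right| \leq 6C (2AR)^{j} \left( \frac{2R_{0}}{R} \right)^{2j} = 6C \, 2^{-j}.
\]
Choose $j_{0}$ so that $6C \, 2^{-j_{0}} \leq g_{0}/2$. For $j \geq j_{0}$ we then have $\delta \geq (g_{0}/2C)(AR_{0})^{-2j}$, which is at least $e^{-C_{1}j}$ for a suitable $C_{1}$.
\end{proof}

\end{document}
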